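# Exact Asymptotics of Null Space and Orthogonal Linear Discriminant Analysis under Pairwise Near-Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Null space LDA (NLDA) and orthogonal LDA (OLDA) extend linear discriminant analysis to undersampled problems. Ye and Xiong (2006) proved that they coincide under a rank condition, C1, and suggested that the geometry of high-dimensional samples might explain why C1 usually holds. Exact error formulas for such methods have relied on independent coordinates or on concentration of quadratic forms.

We replace these assumptions by a condition on pairs of points. Normalize the data distribution by a regularized form of Tyler's equation, and let $n$ be the sample size. Suppose, for some $\delta>0$, that the inner product of two independent normalized points exceeds $n^{-\delta}$ in magnitude with probability at most $n^{-2-\delta}$, and that its mean square, given one point, is at most $(1-\delta)/n$. We prove that C1 then holds with probability tending to one. If, in addition, the number of classes is fixed and the squared normalized population residuals are uniformly integrable, the score of a test point is asymptotically Gaussian. Its mean is the score of a reweighted, regularized Fisher rule, and its covariance solves a linear integral equation. This gives the exact asymptotic nearest neighbor error of NLDA and OLDA, provided that the limit law puts no mass on the decision boundary. The Gaussian law also covers ridge scores.

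**Keywords:** linear discriminant analysis, null space, geometric representation, Tyler's M-estimator, central limit theorem

## 1. Introduction

Text documents, face images and gene expression profiles typically have more features than there are training points. Their scatter matrices are singular, so classical linear discriminant analysis (LDA) must be modified. Null space LDA (Chen et al., 2000) keeps the directions along which each training class collapses to a point. Orthogonal LDA (Ye, 2005) orthonormalizes a pseudo-inverse solution.

Ye and Xiong (2006) proved that the two methods agree under a rank condition C1. They observed C1 on eight of nine high-dimensional data sets, and on those eight both methods were competitive with support vector machines. They left a theory of C1 for future work, pointing to Hall et al. (2005), who showed that high-dimensional points tend to have equal lengths and to be nearly orthogonal. A larger question lies behind this one: what rule does NLDA learn from such data, and how often is it wrong?

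Exact answers are known under probabilistic models for the features. Raudys and Duin (1998) studied the pseudo-inverse Fisher rule for Gaussian classes. Dobriban and Wager (2018) and Hastie et al. (2022) treat linear images of independent coordinates. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) obtain dimension-free formulas for ridge regression when quadratic forms in the features concentrate. There are extensions to elliptical data (El Karoui and Kösters, 2011) and to finite mixtures (Dandi et al., 2023).

A second line of work gives risk bounds or consistency (Bartlett et al., 2020; Bing and Wegkamp, 2022; Barzilai and Shamir, 2023). Its closest result to ours is due to Shamir (2022). He assumes that, apart from a fixed number of coordinates, the Gram matrix is asymptotically diagonal in operator norm. He shows that the minimum-norm interpolant then tends to a weighted least squares fit. In that regime the sample leaves no random fluctuation in the predictions.

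This paper shows that pairwise geometry suffices for an exact theory, even when the Gram matrix is far from diagonal and the fluctuations are of order one. Our main assumption, C3, asks for equal lengths and near-orthogonality at any polynomial rate after a normalization. It also keeps the problem away from the interpolation threshold. The results are as follows.

- C3 implies C1 with probability tending to one (Theorem 5.1). The distribution may be discrete, and its coordinates may be dependent.
- Under C3 and a uniform integrability condition C4, with a fixed number of classes, the score of a test point is asymptotically Gaussian with explicit mean and covariance (Theorem 6.1). No model for the labels is assumed.
- This determines the asymptotic error of NLDA and OLDA, unless the limit law has mass on the decision boundary (Theorem 6.2).

The proof replaces the population by the sample a little at a time, so that the fitted score is nearly a martingale. We take this idea from Cheng and Montanari (2024), whose argument assumes concentration of quadratic forms. Here such concentration can fail. We show instead that near-orthogonality propagates along the replacement and controls the few quadratic forms that matter.

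Section 2 reviews NLDA and OLDA, and Section 3 introduces the population problem and the conditions. Section 4 constructs the replacement process. Sections 5 and 6 prove the main theorems, Section 7 gives examples, and Section 8 concludes. Table 1 collects the notation.

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,m,k$ | sample size, dimension, classes | $q$ | scale function |
| $z=(x,y)$ | point and class indicator | $\phi,\rho$ | normalized point, inner product |
| $\hat f,f_*$ | sample and population scores | $r,V$ | residual, limit covariance |
| $E,\Pr$ | average over independent $z,z',z''$ | $E',E''$ | average over $z'$ only, $z''$ only |
| $\mathbb E,\mathbb P$ | average over the training process | $C$ | constant independent of $n$ |

Table 1: Notation.

## 2. Null Space LDA and Orthogonal LDA

Let $\mu$ be a distribution of $z=(x,y)$, where $x\in\mathbb R^m$ and $y$ is one of the standard basis vectors $y^1,\dots,y^k$ of $\mathbb R^k$. Each class has positive probability. The number $k\ge2$ is fixed, while $m$ and $\mu$ may depend on $n$. The training points $z_1,\dots,z_n$ are independent draws from $\mu$. Their scatter matrices $S_w,S_b,S_t$ are normalized by $1/n$, and

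$$\text{C1}:\quad \operatorname{rank}(S_t)=\operatorname{rank}(S_b)+\operatorname{rank}(S_w).$$

The transformation $G$ of OLDA is an orthonormal basis of the range of $S_t^+S_b$. Under C1, that of NLDA is an orthonormal basis of $\operatorname{range}(S_t)\cap\operatorname{null}(S_w)$ (Ye and Xiong, 2006, Corollary 5.1). A test point $x$ receives the class of the nearest neighbor of $G^\top x$.

For $\lambda>0$, let the *score* $\hat f(x)=\hat W^\top x+\hat w_0$ minimize

$$\|W\|_F^2+\frac1{n\lambda}\sum_{i=1}^n\|y_i-W^\top x_i-w_0\|^2.\tag{1}$$

For $\lambda=0$, let it minimize $\|W\|_F$ subject to fitting every label exactly. The range of $\hat W$ is that of $(S_t+\lambda I)^+S_b$. This is the subspace used by OLDA when $\lambda=0$, and by regularized OLDA when $\lambda>0$.

The next lemma is a form of the known link between LDA and least squares (Ye, 2007; Ahn and Marron, 2010).

**Lemma 2.1** *If $x_1,\dots,x_n$ are affinely independent, then C1 holds. If also every class occurs and $\lambda=0$, then for both NLDA and OLDA,*

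$$\|G^\top(x-x_i)\|^2=(\hat f(x)-y_i)^\top(\hat W^\top\hat W)^+(\hat f(x)-y_i).$$

**Proof** If $k'$ classes occur, then

$$n-1=\operatorname{rank}(S_t)\le\operatorname{rank}(S_b)+\operatorname{rank}(S_w)\le(k'-1)+(n-k'),$$

which gives C1. Let $k'=k$. The columns of $\hat W$ lie in $\operatorname{range}(S_t)\cap\operatorname{null}(S_w)$, a space of dimension $k-1$. They span it because $\hat W^\top(x_i-x_j)=y_i-y_j$. Hence $GG^\top=\hat W(\hat W^\top\hat W)^+\hat W^\top$. ∎

## 3. Weighted Population LDA

Fix $\lambda\ge0$, possibly depending on $n$. Write $\bar x=(x^\top,1)^\top$ and $I_0=\operatorname{diag}(I_m,0)$. For a positive function $q(x)$ with $E[\|\bar x\|^2/q]<\infty$, define

$$M=I_0+nE\frac{\bar x\bar x^\top}{q(x)},\qquad \phi(x)=\frac{M^{-1/2}\bar x}{\sqrt{q(x)}},\qquad \rho(x,x')=\phi(x)^\top\phi(x'),\qquad \nu(x)=\frac{n\lambda}{q(x)}.$$

The matrix $M$ is positive definite. The intended $q$ solves

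$$q(x)=\bar x^\top M^{-1}\bar x+n\lambda.\tag{2}$$

For $\lambda=0$, this makes every $\phi(x)$ a unit vector. It is a regularized version of the normalization of Tyler (1987) and Forster (2002). An approximate solution is enough for us.

**Condition C3.** There is a fixed $\delta\in(0,1/2]$ such that, for all large $n$, some $q$ satisfies:

- (a) $|\rho(x,x)+\nu(x)-1|\le n^{-\delta}$ almost surely;
- (b) $\Pr(|\rho(x,x')|>n^{-\delta})\le n^{-2-\delta}$;
- (c) $\gamma(x):=nE'\rho(x,x')^2\le1-\delta$ almost surely.

C3 does not involve the labels. Part (b) implies that, with high probability, all pairs of normalized training points are nearly orthogonal. For isotropic data and $\lambda=0$, the quantity $\gamma$ is about $n/m$ (Section 7.2).

Let $f_*(x)=W_*^\top x+w_*$ minimize

$$\|W\|_F^2+nE\big[\|y-W^\top x-w_0\|^2/q(x)\big],$$

and put

$$\Omega=\frac1nW_*^\top W_*+E\frac{(y-f_*(x))(y-f_*(x))^\top}{q(x)}.$$

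The null space of $\Omega$ is spanned by the all-ones vector $\mathbf 1$. Choose $\Lambda\in\mathbb R^{(k-1)\times k}$ with $\Lambda\mathbf 1=0$ and $\Lambda\Omega\Lambda^\top=I$, and define

$$r(z)=\frac{\Lambda(y-f_*(x))}{\sqrt{q(x)}},\qquad \Delta(x)=\frac{\Lambda(\hat f(x)-f_*(x))}{\sqrt{q(x)}}.$$

The bound $E\|r\|^2\le k-1$ always holds. We need slightly more.

**Condition C4.** The variables $\|r(z)\|^2$ are uniformly integrable as $n\to\infty$.

Finally, let the matrix function $V$ solve

$$V(x)=nE'\big[\rho(x,x')^2\,\big(r(z')r(z')^\top+V(x')\big)\big].\tag{3}$$

The operator $K_0$ with kernel $n\rho^2$ has norm at most $1-\delta$ on every $L^l(\mu)$, by C3(c) and Schur's test. The unique integrable solution is therefore $V=\sum_{j\ge1}K_0^j(rr^\top)$, and $E\operatorname{tr}V\le k/\delta$. We will show that $\Delta(x)$ is approximately $N(0,V(x))$.

The population score has a classical meaning, given by the optimal scoring identity (see Hastie et al., 1994). Under the measure $n\mu/q$, let $n_a^*$ and $c_a^*$ be the mass and centroid of class $a$, and let $S_w^*$ be the unnormalized within-class scatter.

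**Lemma 3.1** *Minimizing $\|\Lambda(f_*(x)-y^a)\|$ over $a$ is the same as minimizing*

$$(x-c_a^*)^\top(S_w^*+I)^{-1}(x-c_a^*)+1/n_a^*.$$

**Proof** Let $H$ be the centered scatter of $(x,\Lambda y)$ under $n\mu/q$, with $I$ added to its $x$ block. Its two Schur complements are $nI$ and $S_w^*+I$. Evaluate the quadratic form of $H^{-1}$ at the centered vector $(x,\Lambda y^a)$, eliminating each block in turn. Up to terms independent of $a$, the two results are $\|\Lambda(f_*(x)-y^a)\|^2/n$ and the displayed expression. ∎

## 4. From the Population to the Sample

In Sections 4–6 we assume C3, take $n$ large, and discard the null set on which (a) or (c) fails. Functions of $x$ are also regarded as functions of $z$.

### 4.1 The Replacement Process

For a scalar function $g$, write $S[g]=nE[g\phi\phi^\top]$. Put

$$S=S[1],\qquad Q=I-S=M^{-1/2}I_0M^{-1/2}\succeq0.$$

Represent an affine map $f$ by $u=M^{1/2}(W^\top,w_0)^\top\Lambda^\top$. Then $\Lambda f/\sqrt q=u^\top\phi$ and $\Lambda W^\top W\Lambda^\top=u^\top Qu$. The normalized residual of $f$ is $e=\Lambda y/\sqrt q-u^\top\phi$.

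Let the training points arrive at the first $n$ times of an independent Poisson process of rate $n$. Let $N_s\le n$ count the arrivals up to time $s$. At time $s$, minimize the trace of

$$u^\top Qu+(1-s)_+\,nE[ee^\top]+\sum_{i\le N_s}e(z_i)e(z_i)^\top/\nu(z_i).\tag{4}$$

When $\lambda=0$, the sum is replaced by the constraints $e(z_i)=0$.

Let $e_s$ be the optimal residual and $F_s$ the resulting value of (4). Let $P_s$ be the inverse of the matrix of the quadratic part. When $\lambda=0$, this means the inverse of the compression of $Q+(1-s)_+S$ to $\{\phi(z_i):i\le N_s\}^\perp$, extended by zero. In both cases $P_sQP_s\preceq P_s$.

Initially $P_0=I$, $e_0=r$ and $F_0=nI$. Once $s\ge1$ and $N_s=n$, the minimizer is the sample fit, so $\Delta=r-e_s$.

Suppressing $s$, define

$$\kappa(z,z')=\phi(z)^\top P\phi(z'),\qquad D(z)=\kappa(z,z)+\nu(z),\qquad \gamma(z)=nE'\kappa(z,z')^2=\phi^\top PSP\phi.$$

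Let $\alpha_s=1\{s<1\}$ and $\beta_s=1\{N_{s-}<n\}$. Differentiating the normal equations shows that, between arrivals,

$$\dot P=\alpha PSP,\qquad \dot e(z)=\alpha\, nE'[\kappa(z,z')e(z')],\qquad \dot F=-\alpha\, nE[ee^\top].\tag{5}$$

By the recursive least squares formulas, an arrival $z'$ with $D(z')>0$ changes $P$, $e(z)$ and $F$ by

$$-\frac{P\phi(z')\phi(z')^\top P}{D(z')},\qquad-\frac{\kappa(z,z')e(z')}{D(z')},\qquad \frac{e(z')e(z')^\top}{D(z')},\tag{6}$$

respectively. If $D\approx1$, then (5) and (6) nearly cancel on average. This is the reason for the normalization (2).

### 4.2 Stopping Rules

Fix an integer $p\ge8/\delta$, and set

$$\varepsilon=n^{-\delta/2},\qquad \eta=n^{-\delta/(8p)},\qquad L=\eta^{-\theta},\qquad \bar\gamma(s)=\frac1{1+\delta/2-s}.$$

The symbol $L^{O(1)}$ denotes a bound $CL^j$, where $j$ is an absolute constant independent of $\theta$. We take $\theta\in(0,1)$ small enough that each of the finitely many expressions $\eta^{1/2}L^{O(1)}$ below tends to zero.

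We maintain a decreasing set $A=A_s$ of *active* points, initially all points, and a bounded substitute $\bar e$ for $e$. Start from $\bar e_0=\bar r:=r\,1\{\|r\|\le L^{1/2}\}$. An active arrival $z'$ changes $\bar e(z)$ by $-1_A(z)\kappa(z,z')\bar e(z')/D(z')$. Between arrivals,

$$\dot{\bar e}(z)=1_A(z)\,\beta\, nE'\big[1_A(z')\kappa(z,z')\bar e(z')/D(z')\big].$$

A point leaves $A$ permanently as soon as $|D(z)-1|\ge\eta$ or $\gamma(z)\ge\bar\gamma(s)$. It also leaves if $\|\bar e(z)\|\ge L$ at a multiple of $1/n$ or just after an arrival. Between these inspections the equation for $\bar e$ is linear, so the construction is well defined.

Let $B=S^{1/2}PS^{1/2}$. We stop the whole process at time $T$, which is $1+\varepsilon$ unless one of the following occurs first:

1. $\|B\|\ge L$;
2. $\mu(A^c)\ge\varepsilon/n$;
3. an inactive point arrives, in which case no update is made;
4. the $n$th point arrives before time $1-\varepsilon$.

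Let $\mathcal G$ be the event that none of these occurs and $N_{1+\varepsilon}=n$.

### 4.3 Basic Estimates

All estimates here concern $s<T$. Since $P=P^{1/2}(Q+S)P^{1/2}$, we have $\|P\|\le1+\|B\|\le2L$. Also $\|\phi\|^2\le2$. Hence

$$|\kappa|\le4L,\quad\gamma\le8L^2\quad\text{everywhere};\qquad |\kappa|\le2\ \text{ on }A\times A,\quad\gamma\le C\ \text{ on }A.\tag{7}$$

The operator on $L^2(\mu)$ with kernel $n\kappa$ has norm $\|B\|\le L$.

Define

$$Kg(z)=nE'[\kappa(z,z')^2g(z')]=\phi^\top PS[g]P\phi,\qquad \tilde Kg=K(\beta1_Ag/D^2).$$

By (7) and Schur's test,

$$\|\tilde K\|_{L^1\to L^1}\le C,\qquad \|1_AK1_A\|_{L^l\to L^l}\le C,\qquad\|K\|_{L^l\to L^l}\le8L^2\qquad(1\le l\le\infty).\tag{8}$$

The *drift* of a process is its derivative between arrivals plus $\beta nE'[1_A(z')\cdot\text{jump caused by }z']$. The process minus its integrated drift, stopped at $T$, is a martingale. In particular, $\bar e(z)$ is a martingale.

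The drift of $P$ is $PS[h]P$, where

$$h=\alpha-\beta1_A/D=h_1+h_2,\qquad h_1=\beta1_A(1-1/D),\qquad h_2=\alpha-\beta1_A.$$

Here $|h|\le2$, $|h_1|\le2\cdot1_A|D-1|$ and $|h_2|\le1_{A^c}+1\{|s-1|\le\varepsilon\}$. Put $\omega_s=1+\varepsilon^{-1}1\{|s-1|\le\varepsilon\}$. Then

$$\|S[|h_2|]\|\le2\varepsilon\omega,\qquad\|S[|h|]\|\le4\eta\omega,\qquad\int_0^{1+\varepsilon}\omega_s\,ds\le4.\tag{9}$$

In the same way, if $|g|\le L^{O(1)}$, then pointwise

$$|Kg-K(1_Ag)|+|Kg-\tilde Kg|\le\eta\omega L^{O(1)}.\tag{10}$$

On $A$ we have $nE'|\kappa|\le C\sqrt n$. So $\sup_A\|\bar e\|$ grows by a factor of at most $e^{C/\sqrt n}$ between inspections. It follows that $\|\bar e\|\le2L$ on $A$ and, allowing for a final jump, $\|\bar e\|\le5L$ everywhere.

We use three standard tools. First, by Gronwall's inequality, a nonnegative process $X$ with drift at most $C\omega(X+c)$ satisfies $\mathbb EX_{s\wedge T}\le C'(X_0+c)$. Second, for even $l$,

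$$\|t+j\|^l\le\|t\|^l+l\|t\|^{l-2}t^\top j+C_l\big(\|t\|^{l-2}\|j\|^2+\|j\|^l\big).\tag{11}$$

Third, a compensated sum of jumps $Y$ satisfies the Burkholder–Rosenthal inequality (Applebaum, 2009, Section 4.4):

$$\mathbb E\sup_s|Y_s|^{2p}\le C_p\,\mathbb E\Big[\langle Y\rangle_T^p+\sum|\text{jumps}|^{2p}\Big].\tag{12}$$

## 5. Near-Orthogonality Implies Condition C1

We show that each stopping rule is unlikely to apply, beginning with the first.

**Lemma 5.1** $\mathbb P(\|B_T\|\ge L)\to0$.

**Proof** Put $\xi(z)=S^{1/2}P\phi(z)$. Then $\|\xi\|^2=\gamma$ and $nE[\xi\xi^\top]=B^2$. In particular, $\operatorname{tr}B^2=nE\gamma\le Cn$. An arrival subtracts $\xi\xi^\top/D$ from $B$.

Fix an integer $l\ge2$ and expand $\operatorname{tr}(B-\xi\xi^\top/D)^l$. The linear terms, together with (5), contribute to the drift of $\operatorname{tr}B^l$ the amount

$$l\,nE[h\,\xi^\top B^{l-1}\xi]\le C_l(\eta L+\varepsilon\omega L^2)(1+\operatorname{tr}B^l).$$

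A term with $j\ge2$ rank-one factors has magnitude $D^{-j}\prod_{i=1}^j\xi^\top B^{l_i}\xi$, where $\sum_i l_i=l-j$. By Jensen's inequality, this is at most $D^{-j}\gamma^{j-1}\xi^\top B^{l-j}\xi$. Its contribution to the drift is thus at most

$$C_l\operatorname{tr}B^{l-j+2}\le C_l(\operatorname{tr}B^2+\operatorname{tr}B^l).$$

The total drift is at most $C_l\omega(\operatorname{tr}B^l+n)$. Since $\operatorname{tr}B_0^l\le\operatorname{tr}S\le2n$, we obtain $\mathbb E\operatorname{tr}B_T^l\le C_ln$. Choose $l$ with $L^l\ge n^2$ and apply Markov's inequality. ∎

The next lemma is the central step. It says that equal lengths and near-orthogonality sustain each other. Let $D^\circ$ and $\kappa^\circ$ denote $D$ and $\kappa$, frozen when one of their arguments leaves $A$, and put

$$\Psi=nE\big[\kappa^\circ(z,z')^{2p}\big]+E\big[(D^\circ(z)-1)^{2p-2}\big].$$

**Lemma 5.2** *Uniformly in $s$,*

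$$\mathbb E\Psi_{s\wedge T}\le Cn^{-1-\delta},\qquad \mathbb E\big[1\{s<T\}\,nE\kappa^4\big]\le C\eta^2.$$

**Proof** By C3(a) and C3(b), $\Psi_0\le Cn^{-1-\delta}$. We show that the drift of $\Psi$ is at most $C\omega(\Psi+n^{-3})$. We apply (11) to both parts of $\Psi$. Only active $z$ and $z'$ contribute, so the integrals over these variables are restricted to $A$.

*First part, linear term.* The drift of $\kappa(z,z')$ is $H_1+H_2$, where

$$H_i(z,z')=nE''[\kappa(z,z'')h_i(z'')\kappa(z'',z')].$$

The Cauchy–Schwarz inequality gives $H_1^2\le C\,Kh_1^2(z)$. The operator bound for $n\kappa$ gives $nE'H_1^2\le L^2Kh_1^2(z)$. By (8),

$$nEH_1^{2p}\le CL^2E(Kh_1^2)^p\le CL^2Eh_1^{2p}\le CL^2\eta^2\Psi\le C\Psi.$$

The factor $\eta^2$, which absorbs $L^2$, comes from the different exponents in $\Psi$. Hölder's inequality now bounds the contribution of $H_1$ by $C\Psi$.

By (9), $|H_2|\le C\omega L^2\varepsilon$. Since $L^2\varepsilon\le n^{-\delta/4}$, Young's inequality bounds the contribution of $H_2$ by

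$$C\omega\big(\Psi+n(L^2\varepsilon)^{2p}\big)\le C\omega(\Psi+n^{-3}).$$

*First part, higher terms.* An arrival $z''$ causes the jump $j=-\kappa(z,z'')\kappa(z'',z')/D(z'')$. For fixed $z'$,

$$nE''[1_Aj^2]\le C\,K\big(1_A\kappa(\cdot,z')^2\big)(z),\qquad nE''[1_Aj^{2p}]\le C\,K\big(1_A\kappa(\cdot,z')^{2p}\big)(z).$$

Apply (8) in $L^p$ to the first bound and in $L^1$ to the second. With Hölder's inequality, both terms contribute at most $C\Psi$.

*Second part.* The drift of $D(z)$ is $Kh_1(z)+O(\omega L^2\varepsilon)$. By (8) in $L^{2p-2}$ and Young's inequality, it contributes at most $C\omega(\Psi+n^{-3})$. The jumps are $-\kappa(z,z')^2/D(z')$. Hölder's inequality for the measure $n\kappa(z,z')^2\mu(dz')$, whose mass is at most $C$, gives

$$(nE'\kappa^4)^{p-1}\le C\,nE'\kappa^{2p}.$$

Also $nE'\kappa^{4p-4}\le C\,nE'\kappa^{2p}$ by (7). So the higher terms contribute at most $C\Psi$.

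Gronwall's inequality proves the first claim. For the second, use $\kappa^4\le\eta^2\kappa^2+\eta^{-2p}\kappa^{2p}$ on $A\times A$, together with $\eta^{-2p}=n^{\delta/4}$. The remaining pairs contribute at most $C\varepsilon L^4\le\eta^2$. ∎

**Lemma 5.3** *We have $\mathbb E\mu(A_T^c)\le Cn^{-1-3\delta/4}$ and $\sup_s\mathbb EE\|\bar e_{s\wedge T}\|^2\le C$.*

**Proof** By Lemma 5.2, the points removed because of $D$ have expected measure at most $\eta^{-2p}\mathbb E\Psi_T\le Cn^{-1-3\delta/4}$.

Next consider $\gamma(z)$ while $z$ is active. Its drift is

$$2\phi^\top PS[h]PSP\phi+\tilde K\gamma(z)\le C\eta\omega L^3+(1-\eta)^{-2}\bar\gamma(s)^2.$$

Now $\bar\gamma'=\bar\gamma^2$ and $\gamma_0(z)\le\bar\gamma(0)-\delta/2$. So $\gamma(z)$ can reach $\bar\gamma$ only if its martingale part $Y(z)$, stopped when $z$ leaves $A$, reaches $\delta/4$.

The jump caused by $z'$ is

$$-2\kappa(z,z')\,\xi(z)^\top\xi(z')/D(z')+\kappa(z,z')^2\gamma(z')/D(z')^2.$$

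Its square is at most $C\kappa^2w$, where $w=(\xi(z)^\top\xi(z'))^2+\kappa^2$. For active points, $w\le C$ and $nE'w\le CL^2$. Hölder's inequality gives

$$\big(nE'[1_A\kappa^2w]\big)^p+nE'\big[1_A(\kappa^2w)^p\big]\le CL^{2p}\,nE'[1_A\kappa^{2p}].$$

By (12) and Lemma 5.2,

$$\mathbb EE\sup_s|Y_s(z)|^{2p}\le CL^{2p}n^{-1-\delta}\le Cn^{-1-3\delta/4}.$$

Markov's inequality bounds the measure removed because of $\gamma$.

Finally, $\bar e(z)$ has no drift. For even $l$, (11) and (8) bound the drift of $E\|\bar e\|^l$ by

$$C_lE\Big[1_A\big(\|\bar e\|^{l-2}\tilde K\|\bar e\|^2+\tilde K\|\bar e\|^l\big)\Big]\le C_lE\|\bar e\|^l.$$

Hence $\mathbb EE\|\bar e_{s\wedge T}\|^l\le C_lE\|\bar r\|^l$. The case $l=2$ is the second claim. For large $l$, the points removed because of $\bar e$ have expected measure at most $C_lL^{-l/2}\le n^{-3}$. ∎

**Theorem 5.1** *Assume C3. Then $\mathbb P(\mathcal G)\to1$. In particular, if C3 holds with $\lambda=0$, then with probability tending to one the training points are affinely independent, C1 holds, and NLDA is equivalent to OLDA.*

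**Proof** Lemma 5.1 handles the first stopping rule. The second has probability $O(n^{-\delta/4})$ by Lemma 5.3. Before $T$, inactive points arrive at rate at most $\varepsilon$, so the third has probability at most $2\varepsilon$. The $n$th arrival time has mean $1$ and variance $1/n$. It therefore lies outside $[1-\varepsilon,1+\varepsilon]$ with probability at most $n^{\delta-1}$.

On $\mathcal G$, every arrival has $D>0$. When $\lambda=0$, this says that $\phi(x_i)$ is outside the span of its predecessors. So the $\bar x_i$ are linearly independent, and Lemma 2.1 gives C1. The equivalence is Theorem 5.2 of Ye and Xiong (2006). ∎

## 6. The Limit Law and the Classification Error

We now also assume C4. We first compare $e$ with the martingale $\bar e$, and then compute the quadratic variation of $\bar e$.

**Lemma 6.1** $\sup_s\mathbb EE\|e_{s\wedge T}-\bar e_{s\wedge T}\|^2\to0$.

**Proof** Put $\tilde e=e-\bar e$. Its drift is $nE'[\kappa(z,z')h(z')e(z')]$. By (9), the $L^2(\mu)$ norm of this drift is at most

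$$\|P\|\,\|S[h^2]\|^{1/2}\|e\|_{L^2}\le C\omega L\eta^{1/2}(\|\tilde e\|_{L^2}+5L).$$

The jump of $\tilde e(z)$ is $-\kappa(z,z')[\tilde e(z')+1_{A^c}(z)\bar e(z')]/D(z')$. By (7) and (8), the squared jumps add at most $C\|\tilde e\|_{L^2}^2+C\varepsilon L^4$ to the drift of $\|\tilde e\|_{L^2}^2$.

That drift is therefore at most $C\omega(\|\tilde e\|_{L^2}^2+\eta L^4)$. By C4, $\|\tilde e_0\|_{L^2}=\|r-\bar r\|_{L^2}\to0$. Apply Gronwall's inequality. ∎

Call a process $R_s(z)$ *negligible* if $\sup_s\mathbb EE|R_{s\wedge T}|\le\eta^{1/2}L^{O(1)}$.

**Lemma 6.2** *Let $g_s$ be an entry of $\bar e_s\bar e_s^\top$, or a deterministic function with $|g|+|\partial_sg|\le L^{O(1)}$. Denote its drift by $g^\bullet$, so that $g^\bullet=1_A\tilde Kg$ in the first case and $g^\bullet=\partial_sg$ in the second. Then*

$$K_sg_s-K_0g_0-\int_0^s(\tilde KKg+Kg^\bullet)\,dt$$

*is negligible.*

**Proof** Let $J(z',z'')$ be the jump of $g(z')$ caused by an active arrival $z''$. In the second case $J=0$. In the first, $J$ is a sum of three terms. Each is $\kappa$ or $\kappa^2$ times a function of $z'$ and a function of $z''$, both bounded by $L^{O(1)}$. Thus $|J|\le L^{O(1)}|\kappa|$, and the kernel $nJ$ has $L^2$ operator norm $L^{O(1)}$.

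Abbreviate $\kappa_{01}=\kappa(z,z')$, $\kappa_{02}=\kappa(z,z'')$, $\kappa_{12}=\kappa(z',z'')$ and $D=D(z'')$. The jump of $Kg(z)$ is the sum of

$$
\begin{aligned}
I_1&=-2D^{-1}\kappa_{02}\;nE'[\kappa_{01}\kappa_{12}\,g(z')],\\
I_2&=D^{-2}\kappa_{02}^2\;Kg(z''),\\
I_3&=nE'[\kappa_{01}^2J],\\
I_4&=-2D^{-1}\kappa_{02}\;nE'[\kappa_{01}\kappa_{12}J]+D^{-2}\kappa_{02}^2\;nE'[\kappa_{12}^2J].
\end{aligned}
$$

We set these to zero for inactive $z''$. Put $\chi=nE\kappa^4\le L^{O(1)}$. We claim that

$$nE(I_1^2+I_2^2+I_3^2+|I_4|)\le L^{O(1)}\chi^{1/2}.\tag{13}$$

The last factor of $I_1$ is $X=\phi(z)^\top PS[g]P\phi(z'')$. Both $|X|$ and $nEX^2$ are at most $L^{O(1)}$. Hence $nEI_1^2\le C\chi^{1/2}(nEX^4)^{1/2}$ has the required size.

The bound $nEI_2^2\le L^{O(1)}\chi$ is immediate. The same bound for $I_3$ follows by applying the operator with kernel $nJ$ to $\kappa(z,\cdot)^2$.

For $I_4$, apply the operator with kernel $n\kappa$ to $\kappa(\cdot,z'')J(\cdot,z'')$. This gives

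$$nE\big(nE'[\kappa_{01}\kappa_{12}J]\big)^2\le L^{O(1)}\chi,$$

and the Cauchy–Schwarz inequality handles the first term of $I_4$. Its second term contributes at most $L^{O(1)}nE|\kappa|^3\le L^{O(1)}\chi^{1/2}$. This proves (13).

By (13) and Lemma 5.2, the compensated sum of $I_1+I_2+I_3$ is negligible, and so is the sum of $I_4$. It remains to collect the derivatives and compensators.

The derivative of $\kappa$ and the compensator of $I_1$ combine to $2\phi^\top PS[h]PS[g]P\phi$. By (9), this is at most $\eta\omega L^{O(1)}$ in magnitude. The compensator of $I_2$ is $\tilde KKg$. The derivative of $g$ and the compensator of $I_3$ combine to $Kg^\bullet$. ∎

**Lemma 6.3** *The predictable covariation of $\bar e(z)$ satisfies $E\|\langle\bar e(z)\rangle_T-V(x)\|\to0$ in probability.*

**Proof** Let $f$ be deterministic with $|f|\le CL$, and put $R_s=K_s(f-sK_0f)-K_0f$. By Lemma 6.2 and (10), $R_s-\int_0^s\tilde KR\,dt$ is negligible. By (8) and Gronwall's inequality, $R$ is negligible, uniformly in $f$.

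Let $g$ be an entry of $\bar e\bar e^\top$, and put $v_s=(I-sK_0)^{-1}g_0$ for $s\le1+\varepsilon$. By C3(c), both $v_s$ and $\dot v_s=K_0(I-sK_0)^{-1}v_s$ are bounded by $CL$. For each $s$, the choice $f=(I-sK_0)^{-1}v_s$ gives

$$\mathbb E\big[1\{s<T\}\,E|K_sv_s-\dot v_s|\big]\le\eta^{1/2}L^{O(1)}.\tag{14}$$

Now put $R'=K(g-v)$, so that $R'_0=0$. By Lemma 6.2, up to a negligible process, $R'$ is the integral of $\tilde KR'+K(1_A\tilde Kg-\dot v)$. By (10), this integrand may be replaced by

$$\tilde KR'+\tilde K(Kg-\dot v)=2\tilde KR'+\tilde K(Kv-\dot v).$$

By (8), (14) and Gronwall's inequality, $R'$ is negligible.

The corresponding entry of $\langle\bar e(z)\rangle_T$ is $\int_0^T1_A\tilde Kg\,ds$. By (10), (14) and the bound on $R'$, it differs from $v_T-v_0$ by $o(1)$ in $L^1(\mathbb P\otimes\mu)$. On $\mathcal G$,

$$v_T-v_0=\sum_{j\ge1}K_0^jg_0+O(\varepsilon L).$$

By C4, this is within $o(1)$ of the same entry of $V$ in $L^1(\mu)$. ∎

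We can now prove the main result. Below, $\zeta$ is a standard Gaussian vector in $\mathbb R^{k-1}$, independent of $z$ and included in $E$ and $\Pr$.

**Theorem 6.1** *Assume C3 and C4, with $\lambda\ge0$ and $k$ fixed. Let $\psi_n(z,u)$ be measurable, bounded by one and $1$-Lipschitz in $u$. Then*

$$E\psi_n\big(z,\Delta(x)\big)-E\psi_n\big(z,V(x)^{1/2}\zeta\big)\to0$$

*in probability over the training sample. If $\lambda=0$, then also $n^{-1}\Lambda\hat W^\top\hat W\Lambda^\top\to I$ in probability.*

**Proof** By Theorem 5.1 and Lemma 6.1, we may replace $\Delta=r-e_T$ by $Z(z)=\bar r(z)-\bar e_T(z)$.

We use the martingale central limit theorem in the following form (Jacod and Shiryaev, 2003, Chapter VIII). Consider square-integrable martingales that start at zero. If their terminal predictable covariations converge in probability to a constant matrix, and their expected sums of fourth powers of jumps tend to zero, then their terminal values converge to the corresponding centered Gaussian law.

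Take two independent test points $z,z'$, and consider the joint martingale ending at $(Z(z),Z(z'))$. Lemma 6.3 gives the diagonal blocks of its covariation. Each entry of the off-diagonal block is a time integral of

$$1_A(z)1_A(z')\,\phi(z)^\top PS[g]P\phi(z'),\qquad |g|\le CL^2.$$

The mean square of this integrand is at most $L^{O(1)}/n$. By Lemma 5.2, the expected sum of fourth powers of jumps, averaged over $(z,z')$, is at most $CL^4\eta^2$.

For each $t>0$, there are therefore sets of pairs $(z,z')$ of measure at least $1-t$ on which these convergences are uniform and $V(x),V(x')$ are bounded. Any sequence of pairs from these sets has a subsequence along which $V(x)$ and $V(x')$ converge, and the central limit theorem applies along it. Hence the bounded Lipschitz distance between the law of $(Z(z),Z(z'))$ and $N(0,V(x))\otimes N(0,V(x'))$ tends to zero in $\mu\otimes\mu$-probability.

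Put $\psi_n^\circ(z,u)=\psi_n(z,u)-E_\zeta\psi_n(z,V(x)^{1/2}\zeta)$. We obtain

$$\mathbb E\big(E\psi_n^\circ(z,Z(z))\big)^2=E\,\mathbb E\big[\psi_n^\circ(z,Z(z))\,\psi_n^\circ(z',Z(z'))\big]\to0,$$

which is the first claim.

For the second claim, (5) and (6) give

$$\frac{F_T}n-I=\frac1n\sum_{\text{arrivals}}\frac{ee^\top}{D}-\int_0^T\alpha E[ee^\top]\,ds.$$

By Lemmas 5.3 and 6.1, replacing $e$ by $\bar e$ changes the right side by $o(1)$ in mean. After this replacement, the drift is $-E[h\bar e\bar e^\top]=O(\eta\omega L^2)$, and the martingale part has variance $O(L^4/n)$. So $F_T/n\to I$. When $\lambda=0$, we have $F_T=\Lambda\hat W^\top\hat W\Lambda^\top$ on $\mathcal G$. ∎

The second claim identifies the metric produced by orthogonalization, so the error can now be read off. For a point $z$ of class $a$, put $d_b=\Lambda(y^b-y^a)/\sqrt{q(x)}$ and

$$\ell(z,u)=\max_{b\ne a}\left[\frac{(u-r(z))^\top d_b}{\|d_b\|}-\frac{\|d_b\|}2\right],\qquad X_n=\ell\big(z,V(x)^{1/2}\zeta\big).$$

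Then $X_n>0$ exactly when

$$\Lambda f_*(x)+\sqrt{q(x)}\,V(x)^{1/2}\zeta$$

is closer to a wrong vertex $\Lambda y^b$ than to $\Lambda y^a$. This is the Fisher rule of Lemma 3.1 with Gaussian noise added to its score.

**Theorem 6.2** *Assume C3 and C4, with $\lambda=0$ and $k$ fixed. Let $\mathrm{Err}_n$ be the nearest neighbor error of NLDA or OLDA, given the training sample. For every $t>0$, with probability tending to one,*

$$\Pr(X_n>t)-t\le\mathrm{Err}_n\le\Pr(X_n>-t)+t.$$

*If $\lim_{t\downarrow0}\limsup_n\Pr(|X_n|\le t)=0$, then*

$$\mathrm{Err}_n-\Pr(X_n>0)\to0\quad\text{in probability.}$$

*This last hypothesis holds whenever the least eigenvalue of $V(x)$ is bounded away from zero in probability.*

**Proof** By Theorem 6.1, the matrix $\Gamma=n(\Lambda\hat W^\top\hat W\Lambda^\top)^{-1}$ exists with probability tending to one and converges to $I$. When it exists, $\hat W$ has rank $k-1$, so every class occurs.

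Put $U=\Delta(x)-r(z)$. By Lemma 2.1, class $b$ is closer than class $a$ exactly when

$$\big(U^\top\Gamma d_b-\tfrac12d_b^\top\Gamma d_b\big)/\|d_b\|>0.$$

Suppose that $\|U\|\le R$. If $\|d_b\|>4R$, this expression is negative both for $I$ and for $\Gamma$ near $I$. Otherwise, replacing $\Gamma$ by $I$ changes it by at most $3R\|\Gamma-I\|$.

By Lemmas 5.3 and 6.1, $U=-e_T(z)$ is tight. So, apart from vanishing probability, the sign of $\ell(z,\Delta(x))$ decides whether an error occurs whenever $|\ell|>t/2$. The function $\ell$ is $1$-Lipschitz in $u$. Applying Theorem 6.1 to piecewise linear functions of $\ell$ gives the two bounds, and letting $t\downarrow0$ gives the limit.

Finally, given $z$, each of the $k-1$ terms defining $X_n$ is Gaussian with variance at least $\lambda_{\min}(V(x))$. This proves the last statement. ∎

## 7. Examples

Throughout this section $\lambda=0$.

### 7.1 Data with Slightly More Than Four Moments

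The conditions can be verified without solving (2) explicitly.

**Theorem 7.1** *Fix $c\in(0,1)$ and $p_0>4$. Let $Ex=0$, $\|x\|\le1$ and $\Sigma=E[xx^\top]$. Suppose that:*

1. *each class has probability at least $c$, and within each class every affine function $f$ satisfies $\|f\|_{L^{p_0}}\le c^{-1}\|f\|_{L^2}$;*
2. *some orthogonal projector $\Pi$ satisfies $\|\Pi x\|^2\ge n\|\Pi\Sigma\Pi\|+c$ almost surely.*

*Then (2) has a solution with $c\le q\le2$, and C3 and C4 hold.*

**Proof** The map $\mathcal T:q\mapsto\bar x^\top M^{-1}\bar x$ is increasing. For a constant $t$,

$$\mathcal T(t)(x)=x^\top(I+n\Sigma/t)^{-1}x+t/n.$$

Thus $\mathcal T(2)\le2$. Also $x^\top H^{-1}x\ge(u^\top x)^2/(u^\top Hu)$ for positive definite $H$. Taking $u=\Pi x$ gives

$$\mathcal T(c)\ge\frac{\|\Pi x\|^2}{1+n\|\Pi\Sigma\Pi\|/c}\ge c.$$

The iterates of $c$ therefore increase to a fixed point in $[c,2]$. This gives C3(a).

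For fixed $x$, the function $\sqrt{q(x')}\rho(x,x')$ is affine in $x'$ and has mean square at most $2/n$. So $E|\rho|^{p_0}\le Cn^{-p_0/2}$. Markov's inequality gives C3(b) for small $\delta$.

Write $M^{-1}\bar x=(u^\top,u_0)^\top$. Then $u_0=E'[\sqrt{q(x)q(x')}\,\rho]=O(n^{-1/2})$ and $u^\top x+u_0=q(x)\ge c$. Hence $\|u\|\ge c/2$, and

$$1-\gamma(x)=\phi^\top Q\phi=\|u\|^2/q(x)\ge c^2/8.$$

This is C3(c). Finally, $\sqrt q\,r$ is affine within each class and bounded in $L^2$. It is therefore bounded in $L^{p_0}$, which gives C4. ∎

### 7.2 Isotropic Unit Vectors

Let $\|x\|=1$, $Ex=0$, $E[xx^\top]=I/m$ and $n\le(1-\delta)m$. Then (2) is solved by the constant $q=n/(n-1)-n/m$, and

$$\rho=(1-1/n)\,x^\top x'+1/n,\qquad\gamma=n/m+O(1/n).$$

So C3 holds, with $\delta/2$, as soon as $\Pr(|x^\top x'|>n^{-\delta})\le n^{-2-\delta}$. Theorem 5.1 then gives affine independence for $n$ up to any fixed fraction of $m$ below one. For comparison, the conditioning bounds of Tropp (2008) for general incoherent tight frames reach $n$ of order $m/\log m$.

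One example is a sparse vector with independent entries $\pm d^{-1/2}$ on a uniformly random cyclic interval of $d=\lceil n^a\rceil$ coordinates, where $0<a<1$. Hoeffding's inequality gives the required bound. Quadratic forms do not concentrate here: the squared length of the first half of $x$ is almost a fair Bernoulli variable.

**Remark 1** If $K_0$ simply averages and multiplies by a constant $\gamma$, then (3) becomes $V=\frac\gamma{1-\gamma}E[rr^\top]$. With $\gamma=n/m$, this is the factor $n/(m-n)$ of Hastie et al. (2022). In general, $V(x)$ depends on the residuals of the points that are most correlated with $x$.

### 7.3 Class Means and Covariances Do Not Suffice

Let $x$ be uniform, with probability $1/2$ each, on one of two spheres in orthogonal subspaces. The dimensions $m_j$ are fixed multiples of $n$, the squared radii are $m_j/n$, and $\gamma_j=n/(2m_j)<1$. The covariance is $I/(2n)$. Let the labels be binary and independent of $x$, with probabilities $\pi$ and $1-\pi$.

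The choice $q=(1-\gamma_j)m_j/n$ on sphere $j$ makes $\rho$ equal to the ordinary cosine plus $O(1/n)$. So C3 and C4 hold, and $f_*$ is constant. By (3), the limit law of the first coordinate of $\hat f(x)$ on sphere $j$ has variance $\pi(1-\pi)\gamma_j/(1-\gamma_j)$.

For $m_1=0.6n$ and $m_2=99.4n$, the factor $\gamma_j/(1-\gamma_j)$ equals $5$ on half of the test points. For a single sphere with the same class means and covariances, it equals $1/99$.

**Remark 2** The exponent in C3(b) is sharp. Take $n$ random orthonormal bases of $\mathbb R^{2n}$, and let $x$ be uniform on their vectors and the negatives of these. For typical bases and $\delta=1/4$, parts (a) and (c) hold, and the probability in (b) is $1/(2n^2)$. With fair independent labels, some vector is drawn with both labels with probability bounded away from zero. The difference of the centroids then lies in $\operatorname{range}(S_w)$, and NLDA has no discriminant vector.

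Part (c) cannot be dropped either. For the uniform distribution on the sphere of $\mathbb R^{n-2}$, the choice $q=n^{-1/2}$ satisfies (a) and (b) with $\delta=1/4$. With two classes, however, $S_w$ is almost surely nonsingular.

## 8. Conclusions

Pairwise near-orthogonality, in the form of C3, implies the rank condition that makes NLDA and OLDA equivalent. Together with C4, it also determines what they learn. Their score is that of a reweighted, regularized Fisher rule, plus Gaussian noise. The weights solve (2), and the noise covariance solves (3). Neither conclusion needs independent coordinates or concentration of quadratic forms.

The limit law is proved for a fixed number of classes. For regularized OLDA, it describes the ridge scores but not the nearest neighbor error, because the training classes no longer collapse to points. Removing these two restrictions remains open.

## References

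J. Ahn and J. S. Marron. The maximal data piling direction for discrimination. *Biometrika*, 97:254–259, 2010.

D. Applebaum. *Lévy Processes and Stochastic Calculus*. Cambridge University Press, second edition, 2009.

P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117:30063–30070, 2020.

D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

X. Bing and M. Wegkamp. Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. arXiv:2210.14347, 2022.

L. F. Chen, H. Y. M. Liao, M. T. Ko, J. C. Lin, and G. J. Yu. A new LDA-based face recognition system which can solve the small sample size problem. *Pattern Recognition*, 33:1713–1726, 2000.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52(6), 2024.

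Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, and L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. In *Advances in Neural Information Processing Systems*, 2023.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46:247–279, 2018.

N. El Karoui and H. Kösters. Geometric sensitivity of random matrix results: Consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404, 2011.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67:427–444, 2005.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50:949–986, 2022.

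T. Hastie, R. Tibshirani, and A. Buja. Flexible discriminant analysis by optimal scoring. *Journal of the American Statistical Association*, 89:1255–1270, 1994.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

S. Raudys and R. P. W. Duin. On expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. *Pattern Recognition Letters*, 19:385–392, 1998.

O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489, 2022.

J. A. Tropp. On the conditioning of random subdictionaries. *Applied and Computational Harmonic Analysis*, 25:1–24, 2008.

D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.

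J. Ye. Characterization of a family of algorithms for generalized discriminant analysis on undersampled problems. *Journal of Machine Learning Research*, 6:483–502, 2005.

J. Ye. Least squares linear discriminant analysis. In *Proc. International Conference on Machine Learning*, 2007.

J. Ye and T. Xiong. Computational and theoretical analysis of null space and orthogonal linear discriminant analysis. *Journal of Machine Learning Research*, 7:1183–1204, 2006.
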